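# A short proof of the consistency and asymptotic normality of the targeted estimator of a non-parametric variable importance measure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chambaz, Neuvial and van der Laan introduced a variable importance measure for a continuous exposure with a reference level. They proved that its targeted minimum loss estimator (TMLE) is doubly robust, admits a first order expansion, and is asymptotically normal. We give one short proof of all three results. Up to normalization, the efficient influence curve is the product of an instrument and a residual. The equation solved by the TMLE can therefore be solved for the estimation error before any limit is taken, and a single appeal to asymptotic equicontinuity finishes the argument. The proof needs fewer assumptions than the original. Neither the estimated second moment of the exposure nor the estimated regression away from the reference level has to converge, even for efficiency.

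## 1 Introduction

A statistician observes independent copies of $O=(W,X,Y)\sim P_0$, made of covariates $W$, a real exposure $X$ and a real response $Y$. The exposure has an atom at a reference level, which we take to be $0$, and may otherwise vary continuously. In the motivating example of [2], $X$ is the excess DNA copy number of a gene, $Y$ is its expression and $W$ is its methylation. The importance of $X$, adjusted for $W$, is measured by the value at $P_0$ of

$$\Psi(P)=\operatorname*{arg\,min}_{\beta\in\mathbb R}E_P\left\{\big(E_P(Y|X,W)-E_P(Y|X=0,W)-\beta X\big)^2\right\}.\tag{1}$$

The main theorem of [2] describes the large sample behavior of a TMLE [10] of $\Psi(P_0)$. It comes in three parts: doubly robust consistency (Proposition 2), a first order expansion (Proposition 3), and asymptotic normality with efficiency (Corollary 1). Our purpose is to prove all three as directly as possible. We use no result of [2].

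The closest later work that we know of is that of Bertail, Chambaz and Joly [1], who study the same parameter under survey sampling. They follow the now standard route, through a von Mises expansion with an exact remainder (see [5] for a review). Both [1] and [2] work with the estimated influence curve. This function contains the TMLE itself, so its convergence must be either proved in a preliminary step or assumed. We work instead with a function from which the TMLE has been eliminated.

The ingredients have precedents. Estimating functions of the form "instrument times residual" appear in [8]. For a binary exposure, our factorization is the familiar form of the efficient score for the effect on the treated [4, 3], which is known not to involve the regression among the treated. Solving a linear score for the parameter is how [3] analyzes cross-fitted estimators. Bilinear influence functions and their product biases are studied in general in [7, 9]. Our contribution is to observe that one identity, (10) below, both solves the TMLE equation and transfers the Donsker assumption of [2] to the simpler function.

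Section 2 is devoted to the parameter and its influence curve. Section 3 recalls the estimator. In Section 4 we state the asymptotic results and compare our proof with the earlier ones. The proofs are gathered in the appendix, the main one being in Section A.4. Our propositions and corollary bear the same numbers as their counterparts in [2].

We write $Pf=\int f\,dP$, $\|f\|=(P_0f^2)^{1/2}$ and $Z=\mathbf 1\{X=0\}$, and

$$\theta(P)(X,W)=E_P(Y|X,W),\quad \mu(P)(W)=E_P(X|W),\quad g(P)(W)=E_P(Z|W),\quad \sigma^2(P)=PX^2.$$

As in [2], $O$ ranges over a fixed bounded set, on which $|X|,|Y|\le C$. The model $\mathcal M$ consists of the laws $P$ on that set with $\sigma^2(P)>0$ and $g(P)>0$ almost surely; these two conditions give (1) its meaning. We assume $P_0\in\mathcal M$. Conditional means stand for versions defined everywhere, those of $X$ taking values in $[-C,C]$. Outer probability is understood wherever measurability is in doubt.

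## 2 The parameter and its influence curve

Set $a_P=\theta(P)(0,\cdot)$ and $b_P=\mu(P)/g(P)$. Minimizing the quadratic in (1) gives

$$\Psi(P)=\frac{P\{X(\theta(P)-a_P)\}}{\sigma^2(P)}=\frac{P\{X(Y-a_P)\}}{\sigma^2(P)}.\tag{2}$$

The TMLE is built from the function $D^\star(\sigma^2,\theta,\mu,g,\psi)=D_1^\star+D_2^\star$ introduced in [2], where

$$D_1^\star=\frac{X}{\sigma^2}\big(\theta(X,W)-\theta(0,W)-\psi X\big),\qquad D_2^\star=\frac{Y-\theta(X,W)}{\sigma^2}\left(X-\frac{\mu(W)Z}{g(W)}\right).$$

We write $D^\star(P)$, $D_1^\star(P)$ and $D_2^\star(P)$ when the five arguments are those of $P$.

For functions $a,b$ of $W$ and $\psi\in\mathbb R$, define the *instrument* and the *residual*

$$H_b=X-b(W)Z,\qquad U_{a,\psi}=Y-a(W)-\psi X.$$

Since $XZ=0$, we have $H_bX=X^2$ whatever $b$ is.

**Lemma 1.** *With $a=\theta(0,\cdot)$ and $b=\mu/g$, it holds pointwise that*

$$\sigma^2D^\star(\sigma^2,\theta,\mu,g,\psi)=H_b\,U_{a,\psi}.\tag{3}$$

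*Moreover, if $P\in\mathcal M$, $a$ is bounded and $H_b$ is $P$-integrable, then*

$$P\{H_bU_{a,\psi}\}=\sigma^2(P)(\Psi(P)-\psi)+P\{(a_P-a)(\mu(P)-b\,g(P))\}.\tag{4}$$

By (3), $\theta$ enters $D^\star$ only through $\theta(0,\cdot)$, although $D_1^\star$ and $D_2^\star$ each involve all of $\theta$. Equality (4) expresses double robustness. It is known: see the proof of [2, Proposition 1] and [1, equation (22)]. The product form makes it nearly immediate.

The lemma also identifies the efficient influence curve, with no need to differentiate a conditional expectation.

**Proposition 1.** *Let $P\in\mathcal M$, let $s$ be bounded with $Ps=0$, and set $dP_\varepsilon=(1+\varepsilon s)dP$. Then $PD^\star(P)=0$ and, as $\varepsilon\to0$,*

$$\Psi(P_\varepsilon)=\Psi(P)+\varepsilon P\{D^\star(P)s\}+O(\varepsilon^2).$$

*Hence $D^\star(P)$ is the efficient influence curve of $\Psi$ at $P$ whenever it is square-integrable, in particular when $g(P)$ is bounded away from $0$.*

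We use Proposition 1 only to justify the word "efficient" in Corollary 1.

## 3 Overview of the TMLE procedure

Let $P_n$ be the empirical measure of $n$ independent draws from $P_0$. Starting from an initial estimator $P_n^0$, the general procedure of [2] sets

$$dP_n^{k+1}=\big(1+\varepsilon_n^kD^\star(P_n^k)\big)\,dP_n^k,\qquad \varepsilon_n^k\in\operatorname*{arg\,max}_{|\varepsilon|\le\rho}P_n\log\big(1+\varepsilon D^\star(P_n^k)\big),\tag{5}$$

where $\rho$ is small enough for the densities to be positive. One stops at a possibly random step $k_n$ at which $P_nD^\star(P_n^{k_n})$ is negligible. With $P_n^*=P_n^{k_n}$, the TMLE is $\psi_n^*=\Psi(P_n^*)$.

We denote by $\theta_n,\mu_n,g_n,\sigma_n^2$ the features of $P_n^*$, and set

$$a_n=\theta_n(0,\cdot),\qquad b_n=\mu_n/g_n,\qquad \psi_0=\Psi(P_0).$$

## 4 Convergence and asymptotics

### 4.1 On the existence of a stopping step

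The main theorem of [2] includes assumptions whose role is to make a suitable $k_n$ available. For completeness we check that they do so, by the classical sufficient increase argument of numerical optimization. A general study of TMLE iterations from the viewpoint of optimization can be found in [6].

**Lemma 2.** *Fix the sample. Suppose that $|D^\star(P_n^k)|\le M$ for all $k$, that $\rho=1/(2M)$, and that the normalized log-likelihoods of the $P_n^k$ exceed that of $P_n^0$ by at most $\Delta<\infty$. Then*

$$\sum_{k\ge0}\big(P_nD^\star(P_n^k)\big)^2\le4M^2\Delta.$$

*If in addition $\inf_kP_n\{D^\star(P_n^k)^2\}>0$, then $\varepsilon_n^k\to0$ as $k\to\infty$.*

One may thus take for $k_n$ the first $k$ such that $|P_nD^\star(P_n^k)|\le1/n$.

### 4.2 Consistency and asymptotic normality

The results below hold for any estimator $P_n^*$, whether or not it comes from (5), that satisfies the following assumptions.

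- *(i)* There is $c>0$ such that $\|\theta_n\|_\infty\le C$, $g_n\ge c$ and $\sigma_n^2\ge c$ for all $n$ (enlarging $C$ if needed).
- *(ii)* There are deterministic functions $\bar a,\bar\mu,\bar g$ of $W$ such that $\|a_n-\bar a\|$, $\|\mu_n-\bar\mu\|$ and $\|g_n-\bar g\|$ are $o_P(1)$.
- *(iii)* There is a $P_0$-Donsker class $\mathcal F$ that contains $D_1^\star(P_n^*)$ and $D_2^\star(P_n^*)$ with probability tending to $1$.
- *(iv)* $P_nD^\star(P_n^*)=o_P(1/\sqrt n)$.
- *(v)* Either $\bar a=a_{P_0}$ or $(\bar\mu,\bar g)=(\mu(P_0),g(P_0))$.

**Proposition 2** (consistency). *Under (i)–(v), $\psi_n^*=\psi_0+o_P(1)$.*

**Proposition 3** (expansion). *Under (i)–(v), for any function $\bar\theta$ with $\bar\theta(0,\cdot)=\bar a$,*

$$\begin{aligned}\psi_n^*-\psi_0={}&(P_n-P_0)D^\star(\sigma^2(P_0),\bar\theta,\bar\mu,\bar g,\psi_0)\\&+P_0D^\star(\sigma^2(P_0),\theta_n,\mu_n,g_n,\psi_0)+o_P(1/\sqrt n).\end{aligned}\tag{6}$$

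**Corollary 1** (asymptotic normality). *Suppose that (i)–(iv) and both alternatives in (v) hold, and that*

$$\|a_n-\bar a\|\,\big(\|\mu_n-\bar\mu\|+\|g_n-\bar g\|\big)=o_P(1/\sqrt n).\tag{7}$$

*Then*

$$\psi_n^*-\psi_0=(P_n-P_0)D^\star(P_0)+o_P(1/\sqrt n).\tag{8}$$

*Consequently $\sqrt n(\psi_n^*-\psi_0)$ converges in law to $N(0,P_0\{D^\star(P_0)^2\})$, and $\psi_n^*$ is efficient.*

**Comparison with the original statements.** Assumptions (i)–(v) are all among those of [2, Proposition 2], where the limits are denoted $\theta_0(0,\cdot),\mu_0,g_0$. Condition (7) is equivalent to the rate condition of [2, Corollary 1]. The influence function stated there is $D^\star(\sigma^2(P_0),\theta_0,\mu_0,g_0,\Psi(P_0))$, which equals $D^\star(P_0)$ by (3). The three original results therefore follow in full. They are improved in four respects.

- The regression $\theta_n$ need not converge away from $X=0$.
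- The second moment $\sigma_n^2$ need not converge. Convergence at rate $1/\sqrt n$ is assumed in [2, Proposition 3] and in [1, assumption $\mathbf{A2}^c$].
- The second term of (6) carries no factor $1+o_P(1)$.
- Efficiency does not require that $\theta_n$ converge to $\theta(P_0)$.

**Comparison with the earlier proofs.** The proof in [2] first shows that $\psi_n^*$ has some limit, then identifies the limit, then expands around it. Each stage has its own decomposition (equations (30), (31) and (32) there), and the corollary requires a fourth. Along the way it establishes four $L^2$ convergences and invokes asymptotic equicontinuity four times.

The exact remainder approach of [1], transposed to independent sampling, is shorter. However, it takes the $L^2$ convergence of $D^\star(P_n^*)$ as a hypothesis. To reach the theorem of [2] in that way, one proves consistency, combines it with the convergence of $\sigma_n^2$ and of the other features to obtain that of $D^\star(P_n^*)$, and then returns to the expansion. One must also absorb the term $(1-\sigma^2(P_0)/\sigma_n^2)(\psi_n^*-\psi_0)$ found in the remainder.

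These steps are absent from Section A.4. The empirical process is evaluated at $f_n=H_{b_n}U_{a_n,\psi_0}$, which depends on $(a_n,b_n)$ only and so converges by assumption. The proof consists of one $L^2$ convergence, one use of equicontinuity and one Cauchy–Schwarz inequality. Its empirical process tools are those that [2] already uses.

## A Appendix

### A.1 Miscellanea

A class $\mathcal G\subset L^2(P_0)$ is $P_0$-Donsker if the process $\sqrt n(P_n-P_0)$ converges weakly in $\ell^\infty(\mathcal G)$ to a tight limit. We need two textbook facts.

**Equicontinuity** [11, Lemma 19.24]. *If the random functions $f_n$ lie in a $P_0$-Donsker class and $\|f_n-f\|=o_P(1)$ for some fixed $f\in L^2(P_0)$, then $(P_n-P_0)(f_n-f)=o_P(1/\sqrt n)$.*

Membership with probability tending to $1$ is enough, since $f_n$ can be redefined on the exceptional event.

**Linear combinations** (see [12, Section 2.10]). *If $\mathcal F$ is $P_0$-Donsker and $K<\infty$, then so is*

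$$\mathcal F_K=\{t(f+f')+uX^2:\ f,f'\in\mathcal F,\ |t|,|u|\le K\}.$$

Here is the reason. We may adjoin $X^2$ to $\mathcal F$, because one more tight real coordinate preserves asymptotic tightness and the marginals converge by the central limit theorem. Fix a representation of each element of $\mathcal F_K$. Then $z\mapsto t(z(f)+z(f'))+uz(X^2)$ defines a bounded linear map from $\ell^\infty(\mathcal F)$ to $\ell^\infty(\mathcal F_K)$. It sends one empirical process to the other, so the continuous mapping theorem applies.

As usual, an estimator is called efficient when it is asymptotically linear with the efficient influence curve as its influence function [11, Section 25.3].

### A.2 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* The function $V=\theta(X,W)-a(W)-\psi X$ vanishes when $X=0$, so $XV=H_bV$. Hence

$$\sigma^2D^\star=H_bV+H_b\,(Y-\theta(X,W))=H_bU_{a,\psi},$$

which is (3).

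Let $U=U_{a_P,\Psi(P)}$. We have $P\{XU\}=0$ by (2), and $E_P(ZU|W)=0$ by the definition of $a_P$. Thus $P\{H_bU\}=0$. Now multiply

$$U_{a,\psi}=U+(\Psi(P)-\psi)X+(a_P-a)$$

by $H_b$ and integrate. Since $H_bX=X^2$ and $E_P(H_b|W)=\mu(P)-b\,g(P)$, we obtain (4). □

*Proof of Proposition 1.* For small $\varepsilon$, $P_\varepsilon$ belongs to $\mathcal M$. Set $H=H_{b_P}$ and $U_\varepsilon=U_{a_{P_\varepsilon},\Psi(P_\varepsilon)}$. Since $P|H|=P|X|+P|\mu(P)|<\infty$, we may apply (4) under $P_\varepsilon$ and under $P$:

$$P_\varepsilon\{HU_\varepsilon\}=0,\qquad P\{HU_\varepsilon\}=\sigma^2(P)(\Psi(P)-\Psi(P_\varepsilon)).$$

By (3), $HU_0=\sigma^2(P)D^\star(P)$, so the case $\varepsilon=0$ gives $PD^\star(P)=0$. Subtracting the two equalities gives

$$\sigma^2(P)(\Psi(P_\varepsilon)-\Psi(P))=\varepsilon P\{sHU_\varepsilon\}.$$

It remains to see that $U_\varepsilon=U_0+O(\varepsilon)$ uniformly. Bayes' formula yields

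$$a_{P_\varepsilon}=\frac{E_P(Y(1+\varepsilon s)|X=0,W)}{E_P(1+\varepsilon s|X=0,W)}=a_P+O(\varepsilon)$$

uniformly, and then $\Psi(P_\varepsilon)=\Psi(P)+O(\varepsilon)$ by (2). This proves the expansion.

Finally, the bounded scores are dense among the centered elements of $L^2(P)$. A centered, square-integrable gradient is therefore unique, and is the efficient influence curve. □

### A.3 Proof of Lemma 2

Write $D_k=D^\star(P_n^k)$, $d_k=P_nD_k$ and $\delta_k=P_n\log(1+\varepsilon_n^kD_k)$. We use the inequalities $x-x^2\le\log(1+x)\le x-x^2/3$, valid for $|x|\le1/2$.

The value $\varepsilon=d_k/(2M^2)$ is admissible in (5), so

$$\delta_k\ge\varepsilon d_k-\varepsilon^2M^2=\frac{d_k^2}{4M^2}.$$

The $\delta_k$ are the successive increments of the normalized log-likelihood, so their sum is at most $\Delta$. This proves the first claim.

Next, $0\le\delta_k\le\varepsilon_n^kd_k-(\varepsilon_n^k)^2P_nD_k^2/3$. Hence $|\varepsilon_n^k|\,P_nD_k^2\le3|d_k|\to0$, which proves the second. □

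### A.4 Proof of Propositions 2 and 3 and of Corollary 1

The limits in (ii) inherit the bounds $|\bar a|,|\bar\mu|\le C$ and $\bar g\ge c$, $P_0$-almost surely. So $b_n$ and $\bar b=\bar\mu/\bar g$ are bounded by $C/c$, and

$$\|b_n-\bar b\|\le c^{-1}\|\mu_n-\bar\mu\|+Cc^{-2}\|g_n-\bar g\|.\tag{9}$$

Set $f_n=H_{b_n}U_{a_n,\psi_0}$ and $\bar f=H_{\bar b}U_{\bar a,\psi_0}$. Then

$$f_n-\bar f=(\bar b-b_n)Z(Y-a_n)+(\bar a-a_n)H_{\bar b}.$$

Since $Y-a_n$ and $H_{\bar b}$ are uniformly bounded, (ii) and (9) give $\|f_n-\bar f\|=o_P(1)$.

By (3) and $H_{b_n}X=X^2$,

$$f_n=\sigma_n^2D^\star(P_n^*)+(\psi_n^*-\psi_0)X^2.\tag{10}$$

Both coefficients are bounded, because $\sigma_n^2\le C^2$ and, by (2) and (i), $|\psi_n^*|\le2C^2/c$. By (iii), $f_n$ therefore lies in a fixed Donsker class $\mathcal F_K$ with probability tending to $1$. Equicontinuity yields $P_nf_n=(P_n-P_0)\bar f+P_0f_n+o_P(1/\sqrt n)$. Integrating (10) against $P_n$ and using (iv), we get

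$$(\psi_n^*-\psi_0)\,P_nX^2=(P_n-P_0)\bar f+P_0f_n+o_P(1/\sqrt n).\tag{11}$$

Moreover, (4) and the Cauchy–Schwarz inequality give

$$|P_0f_n|\le\|a_n-a_{P_0}\|\;\|\mu(P_0)-b_n\,g(P_0)\|.\tag{12}$$

Both factors in (12) are bounded. Under the first alternative in (v), the first factor equals $\|a_n-\bar a\|$. Under the second alternative, the second factor equals $\|\bar g(\bar b-b_n)\|\le\|b_n-\bar b\|$. The three results can now be read off.

*Proposition 2.* Under either alternative $P_0f_n=o_P(1)$, so the right-hand side of (11) is $o_P(1)$. Since $P_nX^2\to\sigma^2(P_0)>0$, we obtain $\psi_n^*-\psi_0=o_P(1)$.

*Proposition 3.* Replacing $P_nX^2$ by $\sigma^2(P_0)$ in (11) consequently costs $o_P(1)\,O_P(1/\sqrt n)=o_P(1/\sqrt n)$. Divide by $\sigma^2(P_0)$. By (3), $\bar f/\sigma^2(P_0)$ and $f_n/\sigma^2(P_0)$ are the two functions that appear in (6).

*Corollary 1.* Under both alternatives, (7), (9) and (12) give $P_0f_n=o_P(1/\sqrt n)$, and (3) gives $\bar f/\sigma^2(P_0)=D^\star(P_0)$. Thus (6) becomes (8). The function $D^\star(P_0)$ is bounded, so the central limit theorem applies, and it is the efficient influence curve by Proposition 1. □
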